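# Functional Linear Acyclic Models with Random Operators: Zero–One Laws for Faithfulness and Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear Gaussian causal model with scalar variables and randomly drawn coefficients is faithful, and its graph is determined only up to Markov equivalence. We show that both principles break down, at sharp thresholds, for the operator equations of Func-LiNGAM. We draw each coefficient operator from a Gaussian process prior and use two trace conditions to classify the edges as rough, intermediate or smooth. Along a rough edge, the effect almost surely determines its cause exactly, although the noise is nondegenerate. For every graph, we find all conditional independences: they are given by d-separation after the conditioning set has been closed under rough parents. This holds for Gaussian noise and for a class of non-Gaussian noises. Faithfulness therefore has probability zero or one, according to an explicit criterion. The faithful parameters are also meagre as soon as two edges share a vertex. Finally, the causal orders compatible with the covariance are exactly those that respect every edge that is not smooth. A Gaussian model without smooth edges is thus almost surely identifiable.

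## 1 Introduction

Causal discovery from observational data is guided by two facts about typical linear Gaussian models. First, almost every choice of coefficients is faithful: each conditional independence comes from a d-separation in the graph (Spirtes et al., 2000). Second, Markov equivalent graphs cannot be told apart. LiNGAM (Shimizu et al., 2006) overcomes the second fact by using non-Gaussian noise.

Yang, Lee, Zhang and Suzuki (2024) introduced Func-LiNGAM, in which the variables are random functions and the coefficients are operators. They motivate it with three Markov equivalent graphs, listed in Table 1, and argue that non-Gaussianity is also necessary in infinite dimensions. This paper asks what the model looks like when its operators are drawn at random. *Is it faithful, and are those three graphs still indistinguishable?*

The answer depends on how smooth the operators are relative to the noise. Suppose that the noise is Gaussian and that each integral kernel is a Gaussian process with the same covariance as the noise in its output variable. Then, with probability one, the three graphs have three different sets of conditional independences. None of the three models is faithful.

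| Graph | $f_1\perp\!\!\!\perp f_2\mid f_3$ | $f_1\perp\!\!\!\perp f_3\mid f_2$ | $f_2\perp\!\!\!\perp f_3\mid f_1$ |
|---|---|---|---|
| $1\to3\to2$ | yes | yes | no |
| $1\leftarrow3\leftarrow2$ | yes | no | yes |
| $1\leftarrow3\to2$ | yes | yes | yes |

*Table 1: Almost sure conditional independences when all edges are rough (Theorem 11).*

Previous studies found faithfulness to be typical. Meek (1995) treated discrete networks. Boeken, Forré and Mooij (2024) proved that faithful distributions are open and dense in total variation among all Markov distributions. They also proved versions for conditional exponential families and for classes of equicontinuous densities. Uhler et al. (2013) showed that approximate violations can be common, although exact ones have measure zero. These results do not decide the question for operator coefficients, where it matters for the functional PC algorithm of Lee, Li and Li (2024).

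Identifiability of functional linear models has been obtained from non-Gaussianity (Zhou et al., 2023; Yang et al., 2024), equal variances (Lan et al., 2024) and an ordering of conditional covariance norms (Li and Tan, 2026). Our identifiability result needs none of these. Closest in spirit is the trace method of Janzing, Hoyer and Schölkopf (2010), which finds an asymmetry between two high-dimensional Gaussian vectors under a randomly oriented mechanism.

We borrow several ideas. Our first trace condition is the one in the zero–one law of Driscoll (1973). Its divergence allows exact recovery, much as in the perfect classification of curves (Delaigle and Hall, 2012) and in large factor models (Chamberlain and Rothschild, 1983). Enlarging a conditioning set by the variables it determines is due to Geiger, Verma and Pearl (1990). There, noiseless children are determined by their parents; here, parents are determined by a noisy child. It is also known that regression in a Hilbert space can be unbounded (Klebanov, Sprungk and Sullivan, 2021).

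**The paper makes four contributions.**

- We determine which variables can be recovered exactly from which others, for arbitrary noise distributions with injective covariances (Theorem 8).
- We give a sound and complete graphical criterion for conditional independence (Theorem 11). It yields a zero–one law for faithfulness (Corollary 12). Unfaithfulness is also typical in the sense of Baire category (Corollary 13).
- We find all causal orders compatible with the covariance, and hence a necessary and sufficient condition for Gaussian identifiability (Theorem 14).
- For rough models, we give a consistent ordering procedure that uses only second-order statistics and allows hidden confounders (Proposition 15).

Section 2 collects definitions and known facts. Section 3 proves the main results, and Section 4 gives the procedure. Section 5 contains examples, and Section 6 concludes.

## 2 Background

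### 2.1 Functional Linear Acyclic Models

Let $G$ be a directed acyclic graph on $V=\{1,\dots,p\}$. Let $\mathscr H_1,\dots,\mathscr H_p$ be real, separable, infinite-dimensional Hilbert spaces. We consider

$$f_j=\sum_{i\to j}T_{ji}f_i+h_j,\qquad j\in V,\tag{1}$$

with bounded operators $T_{ji}:\mathscr H_i\to\mathscr H_j$. The noises $h_j$ are independent and centered, and $\mathbb E\|h_j\|^2<\infty$. As in Yang et al. (2024), their covariance operators $K_j$ are injective. We write $(\kappa_{jk},\phi_{jk})_{k\ge1}$ for the eigenvalues and orthonormal eigenfunctions of $K_j$.

Subsets of $V$ used as subscripts denote blocks, as in $f_S$, $K_S$ and $T_{SU}$. The block operator $T$ is nilpotent. Hence $f=(I-T)^{-1}h$, and the covariance of $f$ is injective.

For a random function $y$, let $L(y)$ be the closed span in $L^2$ of the scores $\langle u,y\rangle$, and put $L_S=L(f_S)$. If $L_i\subseteq L_S$, then $f_i$ is almost surely a measurable function of $f_S$. Taking the infimum over Hilbert–Schmidt operators $M$, define

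$$\rho_{ij}=\inf_M\mathbb E\|f_i-Mf_j\|^2=\sum_k\operatorname{dist}^2\big(\langle\phi_{ik},f_i\rangle,L_j\big).\tag{2}$$

Thus $\rho_{ij}=0$ if and only if $L_i\subseteq L_j$.

We call $f_A$ and $f_B$ *partially uncorrelated* given $f_S$ if the residuals of $L_A$ and $L_B$ after projection on $L_S$ are orthogonal. For Gaussian noise, this is equivalent to $f_A\perp\!\!\!\perp f_B\mid f_S$.

### 2.2 Separation and Faithfulness

A path is *d-connecting* given $S$ if its endpoints and non-colliders lie outside $S$, and every collider lies in $S$ or has a descendant there. For disjoint $A,B,S$, we say that $S$ *d-separates* $A$ and $B$ if no such path joins them. This includes the case where $A$ or $B$ is empty.

**Proposition 1 (Lauritzen et al., 1990).** *In model (1), if $S$ d-separates $A$ and $B$, then $f_A\perp\!\!\!\perp f_B\mid f_S$.*

The model is *faithful* if the converse holds for all disjoint $A,B,S$.

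### 2.3 Gaussian Random Functions

The Cameron–Martin space of an injective covariance $C$ is $\operatorname{Im}C^{1/2}$, with the norm $\|C^{-1/2}\cdot\|$.

**Proposition 2 (see Bogachev, 1998).**

*(a) Let $g\sim N(0,C)$, where $C$ is injective with eigenpairs $(c_k,\phi_k)$. Put $\hat g(m)=\sum_kc_k^{-1/2}\langle g,\phi_k\rangle\langle m,\phi_k\rangle$. The law of $g+C^{1/2}m$ has the density*

$$\mathcal E(m)=\exp\big(\hat g(m)-\langle m,m\rangle/2\big)$$

*with respect to the law of $g$.*

*(b) Let $X_1,X_2,\dots$ be centered and jointly Gaussian. Then $\sum_kX_k^2$ is almost surely finite if its expectation is finite, and almost surely infinite otherwise.*

**Proposition 3 (Douglas, 1966).** *If $0\le C\le Q$ are bounded operators, then $C^{1/2}=Q^{1/2}X$ for a contraction $X$.*

We call a noise $h$ with covariance $K$ *regular* if, for some $\epsilon,\delta>0$,

$$h\overset{d}{=}g+e,\qquad g\sim N(0,\epsilon K)\text{ independent of }e,\qquad\mathbb Ee^{\delta\|h\|^2}<\infty.$$

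Gaussian noise is regular. So is $\sum_k\sqrt{\kappa_k}\,\xi_k\phi_k$ when the standardized scores $\xi_k$ are i.i.d. from a finite mixture of nondegenerate normal laws. We assume regularity only where we say so.

## 3 Extension to Random Operators

### 3.1 Three Kinds of Edges

For each edge $i\to j$, fix injective trace-class covariances $C_{ji}$ on $\mathscr H_j$ and $D_{ji}$ on $\mathscr H_i$. Independently across edges, draw a centered Gaussian Hilbert–Schmidt operator $T_{ji}$ with

$$\operatorname{Cov}\big(\langle v,T_{ji}u\rangle,\langle v',T_{ji}u'\rangle\big)=\langle C_{ji}v,v'\rangle\langle D_{ji}u,u'\rangle.\tag{3}$$

On $L^2[0,1]$, this says that the integral kernel is a Gaussian process with separable covariance. The prior has an injective covariance, and hence full support. The operators are drawn once, independently of the noises. All conditional independence statements about $f$ refer to its law with $T$ fixed.

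Throughout, we make the following assumption.

**(A)** For each edge $i\to j$, the intersection of the Cameron–Martin spaces of $C_{ji}$ and $K_j$ is dense in each of them.

This holds when $C_{ji}$ and $K_j$ commute. It also holds for Matérn covariances on an interval, whose Cameron–Martin spaces are Sobolev spaces.

**Definition 4.** For an edge $i\to j$ and $s=1,2$, put

$$\tau_s=\sum_k\kappa_{jk}^{-s}\langle C_{ji}\phi_{jk},\phi_{jk}\rangle.$$

The edge is *rough* if $\tau_1=\infty$, *intermediate* if $\tau_1<\infty=\tau_2$, and *smooth* if $\tau_2<\infty$. The *closure* $\bar S$ of $S\subseteq V$ consists of $S$ and all vertices from which a directed path of rough edges leads into $S$.

For an injective $Q\ge C$, define

$$\tau(C\mid Q)=\sup\sum_k\langle Cv_k,v_k\rangle,$$

where the supremum runs over finite families that are $Q$-orthonormal, meaning $\langle Qv_k,v_l\rangle=\delta_{kl}$.

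**Lemma 5.** *Consider an edge $i\to j$, and write $C=C_{ji}$ and $K=K_j$.*

*(a) If the edge is rough, then $\tau(C\mid K+C)=\infty$.*

*(b) Otherwise, $K^{-1/2}T_{ji}$ is a Gaussian Hilbert–Schmidt operator with injective covariance.*

**Proof.** (a) Let $Q=K+C$. By Proposition 3, $C^{1/2}=Q^{1/2}X$ and $K^{1/2}=Q^{1/2}Y$. Since $Q^{1/2}$ is injective with dense image, we have $XX^*+YY^*=I$ and $\tau(C\mid Q)=\|X\|_{HS}^2$.

By (A), $X\xi\in\operatorname{Im}Y$ for a dense set of $\xi$. Thus $Y^*v=0$ implies $X^*v=0$, and then $v=0$. So $YY^*=I-XX^*$ is injective.

If $X$ were Hilbert–Schmidt, the Fredholm alternative would make $YY^*$ invertible. As $Y$ is injective, it would be invertible too. Then $C^{1/2}=K^{1/2}Y^{-1}X$ and $\tau_1=\|Y^{-1}X\|_{HS}^2<\infty$, a contradiction.

(b) The formula $J^*\phi_{jk}=\kappa_{jk}^{-1/2}C^{1/2}\phi_{jk}$ defines a Hilbert–Schmidt operator $J$ with $C^{1/2}=K^{1/2}J$. Its image is dense by (A). Hence $K^{-1/2}T_{ji}$ satisfies (3) with the injective trace-class operator $JJ^*$ in place of $C$. ∎

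### 3.2 Recovering Causes from Effects

The first lemma recovers a cause by averaging over many scores of its effect.

**Lemma 6.** *Let $\Gamma$ satisfy (3) with covariances $C,D$, and let it be independent of a square-integrable pair $(x,\nu)$. Let $Q\ge C$ be injective, and suppose that $\mathbb E\langle v,\nu\rangle^2\le c\langle Qv,v\rangle$ for all $v$. Put $y=\Gamma x+\nu$. If $v_1,\dots,v_m$ are $Q$-orthonormal and $\Lambda=\sum_k\langle Cv_k,v_k\rangle$, then for every $u$,*

$$\mathbb E\Big(\frac1\Lambda\sum_k\langle v_k,\Gamma u\rangle\langle v_k,y\rangle-\langle Du,x\rangle\Big)^2\le\frac{\langle Du,u\rangle\,(2\,\mathbb E\langle Dx,x\rangle+c)}{\Lambda}.\tag{4}$$

*Here the expectation includes $\Gamma$.*

**Proof.** Both sides are unchanged by an orthogonal transformation of $(v_1,\dots,v_m)$. We may therefore assume that $\langle Cv_k,v_l\rangle=\lambda_k\delta_{kl}$, where $\lambda_k\le1$. The vectors $r_k=\Gamma^*v_k\sim N(0,\lambda_kD)$ are then independent.

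The $k$th summand is $\langle r_k,u\rangle(\langle r_k,x\rangle+\langle v_k,\nu\rangle)$. Given $(x,\nu)$, the summands are independent, with means $\lambda_k\langle Du,x\rangle$ and variances at most

$$\langle Du,u\rangle\big(2\lambda_k^2\langle Dx,x\rangle+\lambda_k\langle v_k,\nu\rangle^2\big).$$

Sum over $k$, use $\lambda_k^2\le\lambda_k$, and take expectations. ∎

Next we reduce conditioning on any set $S$ to a problem with two blocks. Put $U=V\setminus S$ and

$$z=(I-T_{UU})^{-1}h_U,\qquad w=T_{SU}z+h_S.$$

Solving (1) gives

$$f_U=z+\Pi f_S,\qquad w=\Psi f_S,\tag{5}$$

where $\Pi=(I-T_{UU})^{-1}T_{US}$ and $\Psi=I-T_{SS}-T_{SU}\Pi$. The operator $\Psi$ is a Schur complement of $I-T$, so it has a bounded inverse. The covariance $\Sigma$ of $z$ is injective and depends on $T$ only through $T_{UU}$.

**Lemma 7.** *Suppose that $T_{SU}=K_S^{1/2}W$ with $W$ bounded. Then $I+W^*W\Sigma$ is invertible. Put $R=\Sigma(I+W^*W\Sigma)^{-1}$.*

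*(a) If $u\ne0$, then $\langle u,z\rangle\notin L_S$.*

*(b) The projection of $\langle u,z\rangle$ on $L_S$ equals $\langle y,w\rangle$ if and only if $T_{SU}Ru=K_Sy$.*

**Proof.** The operator $I+(W\Sigma)W^*\ge I$ is invertible, and hence so is $I+W^*(W\Sigma)$.

With $v=K_S^{1/2}y$, the variable $\langle y,w\rangle$ has variance $\langle(I+W\Sigma W^*)v,v\rangle$. Its covariance with $\langle u,z\rangle$ is $\langle W\Sigma u,v\rangle$. Therefore $v\mapsto\langle y,w\rangle$ extends to an isomorphism from $\mathscr H_S$ onto $L(w)=L_S$. Under this isomorphism, the projection of $\langle u,z\rangle$ corresponds to

$$v=(I+W\Sigma W^*)^{-1}W\Sigma u=WRu.$$

This proves (b). The residual covariance is $\Sigma-\Sigma W^*WR=R$, which is injective. This proves (a). ∎

**Theorem 8 (Exact Recovery).** *For almost every $T$, and all $i\in V$ and $S\subseteq V$,*

$$L_i\subseteq L_S\iff i\in\bar S.$$

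**Proof.** No rough edge enters $\bar S$ from outside. By Lemma 5(b), Lemma 7 applies to $\bar S$. Together with (5), it gives $L_i\not\subseteq L_{\bar S}$ for $i\notin\bar S$.

For the converse, fix $j$. Call a parent $i$ of $j$ *recovered* if $L_i\subseteq L_j$ for almost every $T$. It suffices to show that all rough parents are recovered. Let $P$ be the set of parents that are not recovered, and suppose that it contains a rough parent. Put

$$y=\sum_{i\in P}T_{ji}f_i+h_j,\qquad Q=K_j+\sum_{i\in P}C_{ji}.$$

Then $L(y)\subseteq L_j$ for almost every $T$. Denoting compression to a finite-dimensional subspace $F$ by a superscript, we have

$$\sum_{i\in P}\operatorname{tr}\big((Q^F)^{-1}C_{ji}^F\big)=\dim F-\operatorname{tr}\big((Q^F)^{-1}K_j^F\big).$$

The right side can only decrease if $P$ is replaced by one of its rough members. By Lemma 5(a), it is therefore unbounded in $F$. Hence $\tau(C_{ji}\mid Q)=\infty$ for some $i\in P$.

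We apply Lemma 6 under the joint law of operators and noises, with $\Gamma=T_{ji}$, $x=f_i$ and $\nu=y-T_{ji}f_i$. By acyclicity, the parents of $f_j$ are independent of $h_j$ and of all operators on edges into $j$. They are square-integrable by induction along $G$. Thus $\Gamma$ is independent of $(x,\nu)$, and

$$\mathbb E\langle v,\nu\rangle^2=\langle K_jv,v\rangle+\sum_{l\in P\setminus\{i\}}\langle C_{jl}v,v\rangle\,\mathbb E\langle D_{jl}f_l,f_l\rangle\le c\langle Qv,v\rangle.$$

For fixed $T$, the estimator in (4) belongs to $L(y)$. Letting $\Lambda\to\infty$ shows that $\langle D_{ji}u,f_i\rangle\in L(y)$ for almost every $T$. Take $u$ in a countable dense set. Since $D_{ji}$ has dense image, $i$ is recovered, which contradicts $i\in P$. ∎

### 3.3 Conditional Independence in Multivariate Models

Theorem 8 creates extra conditional independences. To show that there are no others, we follow the plan of Spirtes et al. (2000) and Meek (1995): independence is an analytic constraint on the parameters, and one parameter violates it. Two lemmas prepare the argument.

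**Lemma 9.** *Let $\mu$ be a centered Gaussian measure with injective covariance on a separable Hilbert space $\mathcal T$. Let $Z\ne\mathcal T$ be closed. If every line is contained in $Z$ or meets it in a countable set, then $\mu(Z)=0$.*

**Proof.** Choose nonzero vectors $d_n$, dense in $\mathcal T$, from the image of the covariance. The Borel sets $Z_n=\{T\in Z:T+d_n\notin Z\}$ cover $Z$. Each $Z_n$ meets every line parallel to $d_n$ in a countable set. Under $\mu$ we can write $T=\gamma d_n+T'$, with $\gamma$ a nondegenerate normal variable independent of $T'$. Fubini's theorem gives $\mu(Z_n)=0$. ∎

A *tail* of a collider is a directed path from it, possibly of length zero, that meets $S$ exactly in its last vertex. The next lemma goes back to Geiger and Pearl (1990).

**Lemma 10.** *If $a$ and $b$ are d-connected given $S$, then there are a d-connecting path between them and a tail for each of its colliders, such that the tails are disjoint and meet the path only at their starting vertices.*

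**Proof.** Minimize the length of the path plus the lengths of the tails.

Suppose that a tail returns to the path, first at $x$. Reroute the path along the tail up to $x$. If $x$ is then a collider, give it the rest of that tail. This lowers the total length.

Suppose next that two tails meet off the path, and let $x$ be the first vertex of one that lies on the other. Reroute the path along both tails up to $x$, and give the new collider $x$ the rest of one tail. This also lowers the total length. In both cases the new path is d-connecting, contradicting minimality. ∎

**Theorem 11 (Conditional Independence).** *For almost every $T$ and all disjoint $A,B,S\subseteq V$, statements (i) and (ii) are equivalent and imply (iii). If the noises are regular, all three are equivalent.*

*(i) $\bar S$ d-separates $A\setminus\bar S$ and $B\setminus\bar S$.*

*(ii) $f_A$ and $f_B$ are partially uncorrelated given $f_S$.*

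*(iii) $f_A\perp\!\!\!\perp f_B\mid f_S$.*

**Proof.** By Theorem 8, $f_S$ and $f_{\bar S}$ generate the same $\sigma$-field up to null sets. So Proposition 1 shows that (i) implies (iii). Statement (ii) depends only on covariances, and it coincides with (iii) for Gaussian noise. It therefore remains to prove that (iii) implies (i) for regular noise.

We may assume that $S=\bar S$. Fix distinct $a,b\in U=V\setminus S$ that are d-connected given $S$. Write $u_i=\phi_{i1}$, $\alpha=\langle u_a,z_a\rangle$ and $\beta=\langle u_b,z_b\rangle$.

Parametrize each edge from $U$ to $S$ by $K_j^{-1/2}T_{ji}$, and every other edge by $T_{ji}$. These parameters range over a direct sum $\mathcal T$ of spaces of Hilbert–Schmidt operators. By Lemma 5(b), the prior is a Gaussian measure on $\mathcal T$ with injective covariance. In view of (5), it suffices to check the hypotheses of Lemma 9 for

$$Z=\{T\in\mathcal T:\operatorname{Cov}(\alpha,\beta\mid w)=0\text{ almost surely}\}.$$

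*Step 1: An equation for $Z$.* By regularity, we may write $h_S=g+e$ with $g\sim N(0,\epsilon K_S)$ independent of $(e,h_U)$. Put $m=(\epsilon K_S)^{-1/2}T_{SU}z$. For $\varphi\in\{1,\alpha,\beta,\alpha\beta\}$, define

$$N_\varphi(T)=\mathbb E[\varphi\,\mathcal E(m)\mid h_S].$$

Proposition 2(a) gives $\mathbb E[\varphi F(w)]=\mathbb E[N_\varphi F(h_S)]$ for bounded measurable $F$. Hence $w$ has the density $N_1>0$ with respect to the law of $h_S$, and $\mathbb E[\varphi\mid w]$ is $N_\varphi/N_1$ evaluated at $w$. It follows that $T\in Z$ if and only if

$$\Delta(T):=N_{\alpha\beta}N_1-N_\alpha N_\beta=0\quad\text{almost surely}.$$

*Step 2: Analyticity.* Fix $T$ and a unit vector $d\in\mathcal T$. At the parameter $T+td$, both $m$ and $\varphi$ are polynomials in $t$, by nilpotency. Extend them to complex $t$, extending $\hat g$ linearly and the inner product bilinearly. Then $\varphi\,\mathcal E(m)$ is almost surely entire in $t$, and

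$$|\mathcal E(m)|=\mathcal E(\Re m)\exp(\|\Im m\|^2/2).$$

For $|t|\le1$ we have $\|\Im m\|\le c|t|\|h_U\|$ and $|\varphi|\le c(1+\|h_U\|^2)$, with $c$ independent of $d$. Also $\mathbb E[\mathcal E(\Re m)\mid h_U]=1$. Regularity therefore gives $r,c'>0$, independent of $d$, such that $\mathbb E|\varphi\,\mathcal E(m)|\le c'$ for $|t|\le r$. Cauchy's formula and Fubini's theorem yield

$$N_\varphi(T+td)=\sum_{n\ge0}a_nt^n,\qquad\|a_n\|_{L^1}\le c'r^{-n}.$$

For $|t|<r$, this series converges in $L^1$ and for almost every value of $h_S$.

In particular, $N_\varphi:\mathcal T\to L^1$ is continuous. So $\Delta$ is continuous in probability, and $Z$ is closed.

Suppose that $\{t\in\mathbb R:T+td\in Z\}$ accumulates at $t_0$. For almost every $h_S$, the power series of $\Delta$ at $t_0$ vanishes along a sequence tending to $t_0$, and hence identically. The set of accumulation points is thus both open and closed. Every line is therefore contained in $Z$ or meets it in a countable set.

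*Step 3: $Z\ne\mathcal T$.* Take a path and tails as in Lemma 10, and number the colliders $1,\dots,q$ from $a$ to $b$. On the edges of the path and the tails, put

$$T_{ji}=\theta_{ji}\langle u_i,\cdot\rangle u_j.$$

The two path edges into collider $k$ have coefficients $s_k$ and $t_k$, and all the other $\theta_{ji}$ equal one. Set the remaining operators to zero. These parameters belong to $\mathcal T$. No edge in use leaves a vertex of $S$, so $z=f_U$ and $w=f_S$.

Deleting the colliders cuts the path into segments $0,\dots,q$, each with a unique source. Let $\alpha_k$ and $\beta_k$ be the scores $\langle u_i,f_i\rangle$ at the first and last vertices of segment $k$. These pairs are independent, with $\alpha_0=\alpha$ and $\beta_q=\beta$. Moreover, $\operatorname{Cov}(\alpha_k,\beta_k)>0$, since it is the variance of the score at the source.

At the last vertex $j_k$ of the $k$th tail,

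$$f_{j_k}=(s_k\beta_{k-1}+t_k\alpha_k)u_{j_k}+\eta_k,$$

where $\eta_k$ involves only the noises on that tail. The $\eta_k$ are independent of one another and of the pairs. The other components of $f_S$ are independent of all these variables.

By regularity, $\eta_k=\sigma_k\gamma_ku_{j_k}+\eta_k'$, where $\sigma_k>0$ and $\gamma_k\sim N(0,1)$ is independent of $\eta_k'$. The density of $\eta_k+xu_{j_k}$ with respect to the law of $\eta_k$ is therefore

$$\ell_k(x)=\mathbb E\big[\exp\big(x\gamma_k/\sigma_k-x^2/(2\sigma_k^2)\big)\,\big|\,\eta_k\big].$$

For $0<\vartheta<1$ we have $x\gamma-x^2/2\le\vartheta\gamma^2/2+(\vartheta^{-1}-1)x^2/2$. Consequently, for almost every $\eta_k$, the function $\ell_k$ is smooth, and $\ell_k,\ell_k',\ell_k''$ are $O(e^{\delta x^2})$ for every $\delta>0$.

Suppose that all these parameters lie in $Z$. Let tildes denote an independent copy of the pairs, and put $\alpha_k^\pm=\alpha_k\pm\tilde\alpha_k$ and $\beta_k^\pm=\beta_k\pm\tilde\beta_k$. By Bayes' formula, for almost every fixed $\eta$,

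$$\mathbb E\Big[\alpha_0^-\beta_q^-\prod_{k=1}^q\ell_k(s_k\beta_{k-1}+t_k\alpha_k)\,\ell_k(s_k\tilde\beta_{k-1}+t_k\tilde\alpha_k)\Big]=0.\tag{6}$$

This holds first for all rational $(s,t)$, and then for all $(s,t)$ by continuity. The growth bounds and the sub-Gaussian tails of the pairs justify both the continuity and differentiation under the expectation.

Apply $\prod_k\partial_{s_k}\partial_{t_k}$ at the origin. Since $\ell_k(0)=1$, the $k$th factor becomes

$$\tfrac12\big(\ell_k''(0)-\ell_k'(0)^2\big)\beta_{k-1}^-\alpha_k^-+\tfrac12\big(\ell_k''(0)+\ell_k'(0)^2\big)\beta_{k-1}^+\alpha_k^+.$$

We have $\mathbb E[\alpha_k^-\beta_k^+]=0$ and $\mathbb E[\alpha_k^-\beta_k^-]=2\operatorname{Cov}(\alpha_k,\beta_k)$. Starting from $\alpha_0^-$ and using independence of the segments, we see that only the term with all superscripts negative survives. Thus (6) gives

$$2\prod_{k=0}^q\operatorname{Cov}(\alpha_k,\beta_k)\prod_{k=1}^q\big(\ell_k''(0)-\ell_k'(0)^2\big)=0\quad\text{almost surely}.\tag{7}$$

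However, $\mathbb E\ell_k''(0)=0$. Also, $\ell_k'(0)=\mathbb E[\gamma_k\mid\eta_k]/\sigma_k$ is not almost surely zero, because $\gamma_k$ is correlated with $\langle u_{j_k},\eta_k\rangle$. By independence of the $\eta_k$, the left side of (7) has nonzero expectation. This contradiction shows that $Z\ne\mathcal T$, and Lemma 9 completes the proof. ∎

Call an edge $i\to j$ *pendant* if $j$ is the only neighbour of $i$ and $i$ is the only parent of $j$.

**Corollary 12 (Zero–One Law for Faithfulness).** *If some rough edge is not pendant, the model is almost surely unfaithful. If every rough edge is pendant and the noises are regular, it is almost surely faithful.*

**Proof.** Let $i\to j$ be rough, and let $k$ be another neighbour of $i$ or another parent of $j$. Then $i$ and $k$ are d-connected given $j$. Yet $f_i\perp\!\!\!\perp f_k\mid f_j$, because $L_i\subseteq L_j$.

Now let all rough edges be pendant. Each $i\in\bar S\setminus S$ then has a single neighbour $j$, which lies in $S$ and has no other parent. Such an $i$ cannot be an interior vertex of a path, and every path starting from it is blocked at $j$. A d-connecting path given $S$ therefore avoids $\bar S\setminus S$ and remains d-connecting given $\bar S$. Apply Theorem 11. ∎

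The next statement involves no prior.

**Corollary 13.** *Fix $G$ and the noises. In the space of all tuples of Hilbert–Schmidt edge operators, those with $L_i\subseteq L_j$ for every edge $i\to j$ form a dense $G_\delta$ set. If two edges of $G$ share a vertex, the faithful tuples are meagre.*

**Proof.** By (2), $\rho_{ij}$ is an infimum of continuous functions of $T$, so its zero set is a $G_\delta$. Under the prior with $C_{ji}=K_j$, every edge is rough. By Theorem 8, the set in question has full measure for a prior with full support, so it is dense. If two edges share a vertex, some edge is not pendant, and the first paragraph of the preceding proof applies. ∎

This is consistent with Boeken et al. (2024), whose general theorem concerns all Markov distributions under the total variation metric.

### 3.4 Causal Orders

Call an ordering $\prec$ of $V$ *admissible* if there are bounded operators $T'_{ji}$ such that the residuals

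$$h_j'=f_j-\sum_{i\prec j}T'_{ji}f_i$$

are mutually uncorrelated. For Gaussian noise, this means that the law of $f$ follows a model (1) with causal order $\prec$.

**Theorem 14 (Causal Orders).** *For almost every $T$, the following hold.*

*(a) An ordering is admissible if and only if $i\prec j$ for every edge $i\to j$ that is not smooth.*

*(b) The covariance of $f$ identifies $G$ and $T$ among all acyclic models with bounded, nonzero edge operators if and only if, for every smooth edge $i\to j$, there is a directed path from $i$ to $j$ with no smooth edge.*

**Proof.** (a) Call $S$ *regressible* if $f_U-Mf_S$ is uncorrelated with $f_S$ for some bounded $M$, where $U=V\setminus S$. If an ordering is admissible, then (5), applied to $T'$, shows that its initial segments are regressible. Conversely, if they are regressible, we can regress each variable on its predecessors, and the residuals are mutually uncorrelated. It thus suffices to prove that, almost surely, $S$ is regressible exactly when all edges from $U$ to $S$ are smooth.

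Suppose that they are all smooth. Then $W_2=K_S^{-1}T_{SU}$ is almost surely Hilbert–Schmidt, since each edge contributes $\tau_2\operatorname{tr}D_{ji}$ to its expected squared norm. By Lemma 7(b), $z-(W_2R)^*w$ is uncorrelated with $w$. By (5), $S$ is regressible.

Suppose that one of these edges, $i\to j$, is rough. If $S$ were regressible, Theorem 8 would place the scores of $f_i-(Mf_S)_i$ in $L_S\cap L_S^\perp=\{0\}$. This contradicts the injectivity of the covariance of $f$.

Finally, suppose that none is rough and that one of them, $i\to j$, is intermediate. If $S$ is regressible, then (5) and Lemma 7(b) give $T_{SU}(\operatorname{Im}R)\subseteq\operatorname{Im}K_S$. Although $R$ depends on $T_{SU}$, its image does not, because $\operatorname{Im}R=\operatorname{Im}\Sigma$.

Take $x=\Sigma\phi_{i1}$, regarding $\phi_{i1}$ as an element of $\mathscr H_U$. Then $x_i\ne0$, since $\langle\phi_{i1},x\rangle>0$. Given $T_{UU}$, the vector $(T_{SU}x)_j$ is centered Gaussian, with covariance at least $\langle D_{ji}x_i,x_i\rangle C_{ji}$. Since $\tau_2=\infty$, Proposition 2(b) yields

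$$\sum_k\kappa_{jk}^{-2}\big\langle\phi_{jk},(T_{SU}x)_j\big\rangle^2=\infty\quad\text{almost surely}.$$

Hence $T_{SU}x\notin\operatorname{Im}K_S$, and $S$ is not regressible.

(b) Under the stated condition, every admissible ordering is a topological ordering of $G$. For any corresponding $T'$, the random function

$$\sum_{i\prec j}(T'_{ji}-T_{ji})f_i=h_j-h_j'$$

is uncorrelated with the predecessors of $f_j$, so it vanishes. Injectivity of the covariance gives $T'=T$. The edge operators are almost surely nonzero, so $G$ is determined as well.

If the condition fails for a smooth edge $i\to j$, then by (a) some admissible ordering puts $j$ before $i$. This gives a different graph with the same covariance. ∎

## 4 The Procedure

By Theorem 8, $\rho_{ij}=0$ for $i\ne j$ exactly when a directed path of rough edges leads from $i$ to $j$. This criterion involves only $f_i$ and $f_j$. It can therefore be used when only a subset $O\subseteq V$ is observed.

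**Algorithm 1.** The input is $n$ independent copies $f_O^{(1)},\dots,f_O^{(n)}$.

1. For distinct $i,j\in O$, compute
$$\hat\rho_{ij}=\min_M\Big\{\frac1n\sum_{l=1}^n\|f_i^{(l)}-Mf_j^{(l)}\|^2+n^{-1/3}\|M\|_{HS}^2\Big\}.$$
2. Start from the empty graph on $O$. Visit the ordered pairs in increasing order of $\hat\rho_{ij}$, and add $i\to j$ unless it creates a directed cycle.
3. Return a topological ordering of the resulting graph.

Step 1 is a finite-dimensional ridge regression on the spans of the sample curves.

**Proposition 15.** *Suppose that $\mathbb E\|h_j\|^4<\infty$ for all $j$. For almost every $T$, with probability tending to one, the output places $i$ before $j$ whenever $i,j\in O$ and a directed path of rough edges leads from $i$ to $j$. If all edges are rough, it thus respects all ancestral relations in $O$.*

**Proof.** The empirical second-moment operators converge at rate $n^{-1/2}$ in Hilbert–Schmidt norm, and the empirical mean of $\|f_i\|^2$ converges at the same rate. Expanding the square, the empirical and true risks of every $M$ differ by at most $\delta_n(1+\|M\|_{HS}^2)$, where $\delta_n=O_P(n^{-1/2})$.

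When $\delta_n\le n^{-1/3}$, this gives $\hat\rho_{ij}\ge\rho_{ij}-\delta_n$. A fixed, nearly optimal $M$ gives the matching upper bound. Hence $\hat\rho_{ij}\to\rho_{ij}$ in probability. With probability tending to one, the pairs with $\rho_{ij}=0$ are visited first. They form an acyclic relation by Theorem 8, so all of them are added. ∎

## 5 Examples

### 5.1 Polynomial Spectra

Consider the chain $f_1\to\cdots\to f_p$ with $p\ge3$, the graph simulated by Yang et al. (2024). Let all $K_j$ and $C_{ji}$ be diagonal in the Fourier basis, with eigenvalues $\kappa_k\asymp k^{-a}$ and $c_k\asymp k^{-b}$, where $a,b>1$. Then $\tau_s$ is finite exactly when $b>sa+1$. Table 2 follows from Corollary 12 and Theorem 14.

| Range | Edges | Effect determines cause | Faithful | Identified by the covariance |
|---|---|---|---|---|
| $b\le a+1$ | rough | yes | no | yes |
| $a+1<b\le2a+1$ | intermediate | no | yes | yes |
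| $b>2a+1$ | smooth | no | yes | no |

*Table 2: Almost sure behaviour of the chain with regular noise.*

The table does not change if the operators are multiplied by a small positive constant. For $a<b\le a+1$, the cause is recovered even though the signal-to-noise ratio tends to zero at high frequencies.

In the rough range, conditioning on $f_p$ separates every adjacent pair except the last. A method that deletes an edge whenever its endpoints can be made conditionally independent therefore keeps just one of the $p-1$ edges, even with a perfect independence oracle.

### 5.2 Invertible Operators

Let $h_1,h_2\sim N(0,K)$ be independent, and let $\Gamma$ satisfy (3) with $C=K$. Put $f_1=h_1$ and $f_2=(I+\Gamma)f_1+h_2$. Apply Lemma 6 with $\nu=h_1+h_2$, $Q=K$ and $c=2$. Then $\Lambda=m$, so $m$ scores of $f_2$ recover $\langle Du,f_1\rangle$ with mean squared error $O(1/m)$. In particular, $L_1\subseteq L_2$ almost surely.

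As in the proof of Theorem 14, no backward model with a bounded operator exists. With positive probability $\|\Gamma\|<1$, and then $I+\Gamma$ is invertible. Non-Gaussianity is therefore not necessary for identifiability even under invertibility. This corrects the "only if" part of the identifiability theorem in Section 3.2 of Yang et al. (2024).

### 5.3 Squared Normal Scores

The simulations of Yang et al. (2024) use squared normal coefficients. With infinitely many such coefficients, exact recovery extends beyond the rough range.

**Proposition 16.** *Let $i$ be the only parent of $j$. Suppose that $h_j=\sum_k\sqrt{\kappa_k/2}\,(\zeta_k^2-1)\phi_k$ with i.i.d. standard normal $\zeta_k$, and that $C_{ji}\phi_k=c_k\phi_k$. If $\sum_k(c_k/\kappa_k)^{1/4}=\infty$, then for almost every $T$, $f_i$ is almost surely a measurable function of $f_j$.*

**Proof.** Write $T_{ji}^*\phi_k=\sqrt{c_k}\,r_k$, where the $r_k$ are i.i.d. $N(0,D_{ji})$. Call $x$ *feasible* if $\langle\phi_k,f_j-T_{ji}x\rangle\ge-\sqrt{\kappa_k/2}$ for all $k$. Then $f_i$ is feasible, and $f_i+u$ is feasible exactly when

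$$\langle r_k,u\rangle\le\sqrt{\kappa_k/(2c_k)}\,\zeta_k^2\qquad\text{for all }k.$$

The right side is at most one with probability of order $\min\{1,(c_k/\kappa_k)^{1/4}\}$. By the Borel–Cantelli lemma, this happens for infinitely many $k$. These indices are independent of the sequence $(r_k)$, so the corresponding $r_k$ are almost surely dense in $\mathscr H_i$. This forces $u=0$.

Thus $f_i$ is almost surely the only feasible point. Its conditional law given $f_j$ is carried by the feasible set, so it is a point mass. ∎

For the chain of Section 5.1 with this noise, faithfulness fails whenever $b\le a+4$. The regularity assumption in Theorem 11 therefore cannot simply be dropped.

## 6 Conclusion

For randomly drawn operators, we have determined the conditional independences of a functional linear acyclic model with regular noise (Theorem 11), and the causal orders compatible with its covariance (Theorem 14). The familiar finite-dimensional picture holds when all edges are smooth. Intermediate edges are oriented by the covariance, because the backward regression is unbounded in the given norms. Along rough edges, the effect determines the cause. This destroys faithfulness unless the edge is pendant, and it reveals the causal direction even under hidden confounding. Nonseparable priors, and the full independence structure for noises that are not regular, remain to be studied.

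## References

- P. Boeken, P. Forré and J. M. Mooij. Are Bayesian networks typically faithful? arXiv:2410.16004, 2024; revised 2026.
- V. I. Bogachev. *Gaussian Measures*. American Mathematical Society, 1998.
- G. Chamberlain and M. Rothschild. Arbitrage, factor structure, and mean-variance analysis on large asset markets. *Econometrica*, 51, 1983.
- A. Delaigle and P. Hall. Achieving near perfect classification for functional data. *J. R. Stat. Soc. B*, 74, 2012.
- R. G. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. *Proc. Amer. Math. Soc.*, 17, 1966.
- M. F. Driscoll. The reproducing kernel Hilbert space structure of the sample paths of a Gaussian process. *Z. Wahrsch. Verw. Gebiete*, 26, 1973.
- D. Geiger and J. Pearl. On the logic of causal models. *Uncertainty in Artificial Intelligence 4*, 1990.
- D. Geiger, T. Verma and J. Pearl. Identifying independence in Bayesian networks. *Networks*, 20, 1990.
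- D. Janzing, P. O. Hoyer and B. Schölkopf. Telling cause from effect based on high-dimensional observations. *ICML*, 2010.
- I. Klebanov, B. Sprungk and T. J. Sullivan. The linear conditional expectation in Hilbert space. *Bernoulli*, 27, 2021.
- T. Lan et al. MultiFun-DAG: Multivariate functional directed acyclic graph. arXiv:2404.13836, 2024.
- S. L. Lauritzen, A. P. Dawid, B. N. Larsen and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 20, 1990.
- K.-Y. Lee, L. Li and B. Li. Functional directed acyclic graphs. *J. Mach. Learn. Res.*, 25, 2024.
- K. Li and R. Tan. Functional causal discovery via conditional covariance ordering. arXiv:2609.27256, 2026.
- C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.
- S. Shimizu, P. O. Hoyer, A. Hyvärinen and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *J. Mach. Learn. Res.*, 7, 2006.
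- P. Spirtes, C. Glymour and R. Scheines. *Causation, Prediction, and Search*, 2nd edition. MIT Press, 2000.
- C. Uhler, G. Raskutti, P. Bühlmann and B. Yu. Geometry of the faithfulness assumption in causal inference. *Ann. Statist.*, 41, 2013.
- T.-L. Yang, K.-Y. Lee, K. Zhang and J. Suzuki. Functional linear non-Gaussian acyclic model for causal discovery. arXiv:2401.09641, 2024.
- F. Zhou, K. He, K. Wang, Y. Xu and Y. Ni. Functional Bayesian networks for discovering causality from multivariate functional data. *Biometrics*, 79, 2023.
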